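# When Event-Triggered Communication Beats Every Schedule in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines how many broadcasts event-triggering can save in distributed nonconvex optimization, compared with the best periodic, randomly sampled, polled, or self-triggered schedule. There are $n$ agents, and between any two points the $i$th largest change of a local gradient is at most $L_i$ times the distance. On graphs in which one agent is adjacent to all others, the worst-case number of broadcasts needed to reach an $\epsilon$-stationary point from an initial gap $\Delta$ is $\Delta/\epsilon^2$ times $\|\mathbf L\|_{1/2}/n$ for deterministic triggers and $\|\mathbf L\|_{2/3}/n$ for randomized triggers. For schedules, the corresponding factors are $\|\mathbf L\|_1$ and $\|\mathbf L\|_2$. These orders hold up to powers of $\log n$, for small $\epsilon$, high dimension, finite packets, and bounded $L_1/L_6$. The same factors govern ill-conditioned Polyak–Łojasiewicz problems. The lower bounds allow unlimited local computation and signaling by silence. Thus, event-triggering gains at most logarithmic factors when each agent has its own known Lipschitz constant, but can gain a factor of order $n$ when the most curved costs change with the location.**

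***Index Terms*—Communication complexity, distributed nonconvex optimization, event-triggered communication, Polyak–Łojasiewicz (P–Ł) condition, self-triggered communication.**

## I. Introduction

Event-triggered communication lets an agent decide from its own data when to transmit. Its purpose is to use fewer transmissions than a schedule, and for a scalar stochastic system Åström and Bernhardsson [1] showed that it does. Kia et al. [2] applied it to distributed convex optimization, and discrete-time nonconvex algorithms were given in [3] and [4]. Xu et al. [5] developed a continuous-time nonconvex algorithm. They proved that it has no Zeno behavior, drives the gradient to zero, and converges exponentially under the Polyak–Łojasiewicz (P–Ł) condition. They left self-triggered mechanisms for future work.

However, excluding Zeno behavior does not show that communication has been saved, and a triggering rule can perform worse than a clock [6]. Chen et al. [7] proved that lazily aggregated gradients need fewer uploads than gradient descent when the local Lipschitz constants differ enough, and Richtárik et al. [8] improved the nonconvex theory of such rules. These results compare particular algorithms. To measure the value of event-triggering, one has to compare the best triggering law with the best schedule. This article makes that comparison and contributes the following.

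1) We design a deterministic and a randomized triggering law based on the curvature that an agent has just observed. On graphs with a hub, their numbers of events are governed by the $\ell_{1/2}$ and $\ell_{2/3}$ quasi-norms of the ranked smoothness constants.
2) We prove lower bounds for all event-triggered algorithms and, separately, for all scheduled algorithms, including self-triggered ones. They hold on every connected graph, for finite packets, high accuracy, and high dimension. On graphs with a hub, they are tight up to powers of $\log n$ if the six largest constants are comparable.
3) In this regime, we identify where the gain comes from. Under the assumptions of [5], no deterministic triggering law beats periodic communication by more than a constant factor in the worst case. Unequal but known Lipschitz constants give no polynomial gain on graphs with a hub. When the ranking of the agents by curvature depends on the location, the gain can be polynomial and as large as order $n$.

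As far as we know, this is the first polynomial separation between event-triggered and arbitrary adaptive, randomized schedules for smooth nonconvex optimization.

Compared with [9] and [10], whose multiround lower bounds restrict the form of the iterates, we count individual broadcasts and allow arbitrary computation. The order $\sqrt n L\Delta/\epsilon^2$ for finite sums was attained in [11], and Peng et al. [12] proved it optimal for gradient queries to individually smooth components. A query bound does not apply here, since an agent may inspect its whole cost before deciding to remain silent. Compared with the factor $\|\mathbf L\|_1/\sqrt n$ of importance sampling [13], our factor $\|\mathbf L\|_{2/3}/n$ is never larger and can be smaller by order $\sqrt n$.

Several ingredients come from earlier work. The algorithm combines nested variance reduction [14], sampling by update size [15], and Stechkin's thresholding estimate [16]. The lower bounds use a chain of blocks as in [17], its geometric rescaling for the P–Ł case [18], and the idea of spreading a weak signal over many components [12]. They also draw on pointer chasing [19] and on hidden paths in the communication complexity of local search [20].

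Section II specifies the model, Section III states the algorithm and the bounds, Section IV evaluates them in three examples, and Section V concludes. The proofs of the theorems are collected in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $a_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive constants that may change between lines and are absolute unless stated otherwise. We write $\asymp$ for equality up to such constants. For $\mathbf L=(L_1,\dots,L_n)$ and $q>0$, let
$$\|\mathbf L\|_q=\Big(\sum_{i=1}^nL_i^q\Big)^{1/q},\qquad [\mathbf L]_q=\max_{6\le k\le n}k^{1/q}L_k .$$

## II. Problem Formulation and Motivation

There are $n\ge6$ agents on a known undirected graph $\mathcal G$. Agent $i$ alone knows a twice continuously differentiable cost $f_i:\mathbb R^p\to\mathbb R$. The global cost
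$$f(x)=\frac1n\sum_{i=1}^nf_i(x)\tag{1}$$
attains its minimum $f^\star$, and $f(0)-f^\star\le\Delta$. The number $\Delta$ and a profile $L_1\ge\dots\ge L_n\ge0$ are known to all agents.

*Assumption 1:* $\mathcal G$ is connected.

A *hub* is an agent adjacent to all others. Complete graphs and server–worker stars have one.

*Assumption 2:* For all $x,y\in\mathbb R^p$ and $i\in[n]$, the $i$th largest of the numbers $\|\nabla f_j(x)-\nabla f_j(y)\|$, $j\in[n]$, is at most $L_i\|x-y\|$.

*Assumption 2′:* Each $f_i$ is $L_i$-smooth.

*Remark 1:* Assumption 2′ is the special case of Assumption 2 in which the bound $L_i$ always belongs to agent $i$. For a constant profile, both reduce to the smoothness assumption of [5].

*Assumption 3:* For a known $\nu>0$, $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$ for all $x$.

We study two tasks, with the following parameters.

- **Task S:** find $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$. Set $K_0=K=\Delta/\epsilon^2$ and $\Gamma=L_1K$.
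- **Task P:** under Assumption 3, find $\hat x$ with $f(\hat x)-f^\star\le\epsilon$. Set $K_0=1/\nu$, $K=\nu^{-1}\ln(\Delta/\epsilon)$, and $\Gamma=\Delta/\epsilon$.

Throughout, for a sufficiently large absolute constant $C_0$, we assume
$$L_6K_0\ge C_0n^2,\qquad\text{and in Task P also}\quad \epsilon\le\Delta(\nu/L_1)^2.\tag{2}$$

Time is divided into at most $2^B$ slots, assigned to the agents cyclically. In its slot, an agent stays silent or broadcasts a packet of at most $B$ bits to its neighbors. A broadcast, together with its slot, is an *event*. The decision and the packet may be any measurable functions of the agent's cost, the slot, the events it has observed, and a shared random seed. At the end, agent 1 outputs $\hat x$.

Every such algorithm is called *event-triggered*. It is *scheduled* if the sender of the next event is determined by the earlier events and the seed. Scheduled algorithms include periodic communication, random sampling, adaptive polling, and self-triggering in which an agent announces its next transmission time, as in [21].

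*Remark 2:* Some limit on precision is necessary, because one real number, sent as a value or as a time, can encode a whole cost function. The model covers digital implementations of continuous-time laws such as that of [5].

A deterministic algorithm must succeed on every instance. A randomized one must succeed on every instance with probability at least $2/3$. Let $N^{\rm e}_{\rm det}$, $N^{\rm e}_{\rm ran}$, $N^{\rm s}_{\rm det}$, and $N^{\rm s}_{\rm ran}$ be the least worst-case expected numbers of events under Assumption 2, for event-triggered (e) and scheduled (s) algorithms. The ratios $N^{\rm s}/N^{\rm e}$ measure the value of event-triggering.

## III. Main Results

We first give one algorithm with four communication rules, and then show that each rule is nearly optimal in its class.

For parameters $\gamma\ge0$ and $\Lambda>0$, let
$$m_j=4^{j/(1+\gamma)},\quad j^*=\min\{j:m_j\ge n\},\quad S=\sum_{j=0}^{j^*}\frac{m_j}{2^j},\quad\alpha=\frac1{4\Lambda S}.$$
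Summing the geometric series gives, with constants depending on $\gamma$,
$$S^2\asymp\begin{cases}n^{1-\gamma},&\gamma<1\\ \log^2n,&\gamma=1\\ 1,&\gamma>1.\end{cases}\tag{3}$$
Starting from the origin, all agents run identical copies of
$$\dot x(t)=-\alpha g_{\lfloor t\rfloor}.\tag{4a}$$
Write $x_t=x(t)$ for integer $t$. If $2^{j^*}$ divides $t$, every agent sends $\nabla f_i(x_t)/n$, and $g_t$ is the sum. Otherwise, let $2^j$ be the largest power of two dividing $t$. We call $j$ the *level* of $t$, and put $t'=t-2^j$ and $\delta_i=(\nabla f_i(x_t)-\nabla f_i(x_{t'}))/n$. Independently of the others, agent $i$ sends $\delta_i/\pi_i$ with probability $\pi_i$, and
$$g_t=g_{t'}+\sum_{i\text{ sends}}\delta_i/\pi_i.\tag{4b}$$
The hub relays the sum whenever something has been sent.

For the triggering laws, fix $q\in(0,1]$ and $\Lambda=\|\mathbf L\|_q/n$. Agent $i$ computes its observed curvature and its score,
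$$c_i=\frac{\|\nabla f_i(x_t)-\nabla f_i(x_{t'})\|}{\|x_t-x_{t'}\|},\qquad r_i=m_j\Big(\frac{c_i}{\|\mathbf L\|_q}\Big)^q,$$
with $c_i=0$ if $x_t=x_{t'}$. The deterministic and randomized laws are
$$\pi_i=\mathbf 1\{r_i\ge1\},\qquad\gamma=1/q-1,\tag{5a}$$
$$\pi_i=\min\{1,r_i\},\qquad\gamma=1/q-1/2.\tag{5b}$$
The two schedules are
$$\pi_i=0,\qquad\gamma=0,\qquad\Lambda=\|\mathbf L\|_1/n,\tag{5c}$$
$$\pi_i=m_j/n,\qquad\gamma=1/2,\qquad\Lambda=\|\mathbf L\|_2/\sqrt n.\tag{5d}$$
They recover the known rates of gradient descent and of [11]. Triggers are checked only at integer times, so Zeno behavior cannot occur. Rounding, the output rule, and the restarts used in Task P are specified in Appendix B.

*Theorem 1:* Suppose that $\mathcal G$ has a hub, Assumption 2 and (2) hold, and $B\ge Cp\log(p\Gamma)$. With any rule in (5), algorithm (4) solves either task with at most $C\Lambda S^2K$ events in expectation, where $C$ depends only on $q$. In particular,
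$$N^{\rm e}_{\rm det}\le C\frac{\|\mathbf L\|_{1/2}}nK\log^2n,\qquad N^{\rm e}_{\rm ran}\le C\frac{\|\mathbf L\|_{2/3}}nK\log^2n,\tag{6}$$
$$N^{\rm s}_{\rm det}\le C\|\mathbf L\|_1K,\qquad N^{\rm s}_{\rm ran}\le C\|\mathbf L\|_2K.\tag{7}$$
The first bound in (7) holds on every connected graph. Under Assumption 2′, the bounds (6) are also attained by scheduled algorithms.

*Proof:* See Appendix B. ■

The next theorem is the main result.

*Theorem 2:* Suppose that Assumption 1 and (2) hold, and
$$p\ge CL_1K(nL_1K+\log B).\tag{8}$$
Then, for either task,
$$N^{\rm e}_{\rm det}\ge c\frac{[\mathbf L]_{1/2}}nK,\qquad N^{\rm e}_{\rm ran}\ge c\frac{[\mathbf L]_{2/3}}nK,\tag{9}$$
$$N^{\rm s}_{\rm det}\ge c[\mathbf L]_1K,\qquad N^{\rm s}_{\rm ran}\ge c[\mathbf L]_2K.\tag{10}$$
The bounds (9) remain true when the instances are restricted to Assumption 2′.

*Proof:* See Appendix C. ■

*Remark 3:* Since $L_k\le(L_1/L_6)[\mathbf L]_qk^{-1/q}$ for every $k$, we have
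$$[\mathbf L]_q\le\|\mathbf L\|_q\le(L_1/L_6)(1+\ln n)^{1/q}[\mathbf L]_q .$$
Hence, the two theorems match up to powers of $\log n$ when $L_1/L_6$ is bounded. Some restriction of this type is needed: under Assumption 2′ with $L_2=0$, agent 1 can solve the problem alone after collecting the other agents' slopes. Condition (8) involves only $\log B$, so for large $p$ both theorems apply to packets holding one vector, a Hessian, or any larger polynomial number of bits.

## IV. Examples

In this section, we evaluate the bounds for three kinds of profile, under the conditions on $\epsilon$, $\nu$, $p$, and $B$ of both theorems.

*Example 1 (Common constant):* Let $L_i=L$ for all $i$, as in [5]. By (7) and (9), on every connected graph,
$$N^{\rm e}_{\rm det}\asymp N^{\rm s}_{\rm det}\asymp nLK .$$
On graphs with a hub, also $N^{\rm e}_{\rm ran}\asymp N^{\rm s}_{\rm ran}\asymp\sqrt nLK$. Randomization saves a factor $\sqrt n$, while event-triggering saves at most a constant factor.

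*Example 2 (Unequal constants):* Let Assumption 2′ hold, with a hub and bounded $L_1/L_6$. Schedules attain (6), and all triggering laws obey (9). Thus, in the worst case, any saving that a triggering law obtains from unequal Lipschitz constants is also available to a schedule, up to powers of $\log n$.

*Example 3 (Moving curvature):* Let $L_k=Lk^{-a}$, $a\ge0$, in Assumption 2. Such profiles arise from sensors at uniformly separated positions in a plane, when the gradient and Hessian of each cost are $O((1+\text{distance to the sensor})^{-2a})$. Indeed, the $k$th nearest sensor is at distance at least of order $\sqrt k$ for $k\ge2$; one uses the Hessian bound if $\|x-y\|\le1$ and the gradient bound otherwise.

On a graph with a hub and for $a\notin\{\frac12,1,\frac32,2\}$, the complexities of this profile divided by $LK$ have the following orders, with constants depending only on $a$.

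| | Scheduled | Event-triggered | Gain |
|---|---|---|---|
| Deterministic | $n^{(1-a)_+}$ | $n^{(2-a)_+-1}$ | $n^{\min\{1,(a-1)_+\}}$ |
| Randomized | $n^{(1/2-a)_+}$ | $n^{(3/2-a)_+-1}$ | $n^{\min\{1,(a-1/2)_+\}}$ |

The lower bounds are (9) and (10), and the scheduled upper bounds are (7). For the event-triggered upper bounds, apply Theorem 1 and (3) with $q\le1$ strictly between $1/a$ and $1/2$ in (5a), or strictly between $1/a$ and $2/3$ in (5b). No logarithm is lost. For $a>2$, the deterministic law (5a) beats every schedule, even a randomized or self-triggered one, by a factor of order $n$.

## V. Conclusion

We determined, up to logarithmic factors, the number of broadcasts required for high-dimensional, high-accuracy nonconvex optimization on graphs with a hub, for profiles with bounded $L_1/L_6$. Event-triggering makes a location-dependent ranking of the agents about as cheap as a fixed and known one, and schedules in general cannot do so. The exact gain on general multihop graphs and in low dimension remains open.

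## Appendix

### A. Proof Preparation

This appendix builds the instances for Theorem 2. Its notation is shared with Appendix C and is independent of that of algorithm (4).

**1) Auxiliary functions.** Fix integers $d$, $T\ge1$, and $2\le k\le n/3$, and let $W=\lceil e^{d/8}\rceil$. A spherical cap $\{u':\langle u,u'\rangle\ge1/2\}$ has normalized measure at most $e^{-d/8}$. A maximal packing therefore provides unit vectors $u_1,\dots,u_W\in\mathbb R^d$ at mutual distance at least 1.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$. With $Y=10^5$, define
$$\beta_w(x)=\chi(4\|x-u_w\|-1),\quad\varphi(y)=1-\chi(y/Y-1),\quad\zeta(y)=\chi(y/Y-2).$$
At most one bump $\beta_w$ is nonzero at any point, and $\|\nabla\beta_w\|\le8$. Fix also the following smooth functions of one variable.

- $h$ is convex, with $h'\le-1/4$ on $(-\infty,0]$, $h'=3/4$ on $[0.01,3Y]$, $h''>0$ on $(3Y,\infty)$, and $h''=1$ outside a bounded interval.
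- $\psi$ is nondecreasing and concave on $[0,\infty)$, nondecreasing on $(-\infty,0]$, and has compactly supported derivative. On $[0,3Y]$, $\psi(y)=y$.
- $U$ is convex on $[0,\infty)$ and zero on $[0,2]$, with $U'\ge1$ on $[3,\infty)$ and $U''=1$ for large arguments.
- $\sigma_0\le4$ is nondecreasing and eventually constant, with $\sigma_0(r)=r$ on $[0,3]$.

Put $\sigma(x)=\sigma_0(\|x\|)x/\|x\|$, with $\sigma(0)=0$, and
$$M(\xi,x)=70+\langle\xi,\sigma(x)\rangle-\tfrac12\|\sigma(x)\|^2 .$$
Then $0\le M\le130$ whenever $\|\xi\|\le15$.

**2) The hard function.** Agent $i$ holds a table $X_i$ with an entry $X_i(t,w)$ for each *node* $(t,w)$, where $0\le t<T$ and $w\in[W]$. An entry is either blank or a vector in $\mathbb R^d$. Blanks count as zero in sums. Let
$$a(t,w)=\frac1k\#\{i\le k:X_i(t,w)\text{ is not blank}\},\qquad\bar\xi(t,w)=\frac1k\sum_{i=1}^nX_i(t,w).$$
Let $\kappa\in\{1,\sqrt k\}$. The tables are *regular* along a path $v_0=1,v_1,\dots,v_T\in[W]$ if:

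- every entry has norm at most $21\kappa$;
- each node $(t,w)$ with $w\ne v_t$ has at most one nonblank entry;
- at each node $(t,v_t)$, no entry is blank, at most $k$ entries are nonzero, and $\|\bar\xi(t,v_t)-u_{v_{t+1}}\|\le0.05$.

In that case, $a=1$ on the path, $a\le1/2$ off it, and $\|\bar\xi\|\le15$ at all nodes.

The variable consists of blocks $z_t=(x_t,y_t)\in\mathbb R^d\times\mathbb R$ for $1\le t<T$, and $z_T=x_T$. With $x_0=u_1$, define
$$H_t=(1-\varphi(y_t))\,\chi\Big(\sum_{1\le j<t}\zeta(y_j)\Big),$$
$$\begin{aligned}\Phi_t={}&U(\|x_t\|)+h(y_t)-\sum_w\beta_w(x_t)\Big[a(t,w)\psi(y_t)+\varphi(y_t)\big(1-\tfrac12\|x_t-u_w\|^2\big)\Big]\\&-H_t\sum_w\beta_w(x_{t-1})M(\bar\xi(t-1,w),x_t).\end{aligned}\tag{11}$$
For $t=T$, the term $h$, the first sum in (11), and the factor $1-\varphi$ are omitted. The last term, which we call the *pointer term*, pulls $x_t$ toward the next node of the path. The gate $y_t$ then opens and switches this term off. For $\theta\in[1/2,1]$, let
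$$\Phi=\sum_{t=1}^T\theta^t\Phi_t,\qquad F(z)=\Phi(\theta^{-1/2}z_1,\dots,\theta^{-T/2}z_T).$$

The function $F$ is affine in $(a,\bar\xi)$. Hence $kF=\sum_iF_i$, where $F_i$ consists of the terms contributed by $X_i$ to $ka$ and $k\bar\xi$, plus, for $i\le k$, the part of $F$ that does not depend on the tables. Each $F_i$ is determined by $X_i$.

*Lemma 1:* For regular tables, the following hold.

a) Each $F_i$ is $C\kappa$-smooth, and $F$ is $C$-smooth. At every point, $\nabla F_i\ne0$ for at most $k$ agents $i>k$. If $i>k$ and $X_i$ has no nonzero entry, then $F_i\equiv0$.

b) $F$ attains its minimum $F^\star$, and $F(0)-F^\star\le C\sum_t\theta^t$.

c) If $\|\nabla F(z)\|^2\le10^{-4}\theta^T$, then $\|\theta^{-T/2}x_T-u_{v_T}\|\le1/4$. In particular, $z$ determines $v_T$.

d) If $\theta<1$, then $F-F^\star\le C\|\nabla F\|^2/(1-\theta)$.

*Proof:* At a given point, let $t^*$ be the first index with $y_{t^*}<2Y$, or $T$ if there is none. For $t\ne t^*$, $H_t$ and its derivatives vanish there. Thus, only one pointer term is active, and it involves at most one node. This proves the statements about agents $i>k$.

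Since $\zeta\ge0$, we have $\zeta'^2\le2\zeta\sup|\zeta''|$. Hence $\sum_{j<t}\zeta'(y_j)^2\le C$ wherever $\sum_{j<t}\zeta(y_j)\le1$, so $H_t$ has bounded gradient and Hessian. All terms other than the pointer term have bounded block-diagonal Hessians. Finally, $\Phi_t$ depends only on blocks $j\le t$, for which $\theta^t/\theta^j\le1$, so the rescaling preserves these bounds. This proves a). Part b) follows from
$$c\|z_t\|^2-C\le\Phi_t\le C(1+\|z_t\|^2).\tag{12}$$

For c) and d), work in the variables of $\Phi$ and let $g_t=\theta^{-t}\nabla_{z_t}\Phi$. At corresponding points,
$$\|\nabla F\|^2=\sum_t\theta^t\|g_t\|^2,\qquad\|g_t\|\ge\|z_t\|-C.\tag{13}$$
Call block $t$ *locked* if $\|x_t-u_{v_t}\|\le1/4$ and, when $t<T$, $y_t>3Y$. We claim that block $t$ is locked if all earlier blocks are locked and $\|g_t\|\le0.01$.

Write $\xi=\bar\xi(t-1,v_{t-1})$, $e=x_t-u_{v_t}$, and $a_t(x)=\sum_w\beta_w(x)a(t,w)$. The pointer term of $\Phi_t$ equals $-(1-\varphi(y_t))M(\xi,x_t)$. For $t<T$, the $y$-component of $g_t$ is
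$$h'(y_t)-\psi'(y_t)a_t(x_t)+r,\qquad|r|\le(2+260+520)/Y<0.01,\tag{14}$$
where $r$ collects the terms containing $\varphi'(y_t)$ or $\zeta'(y_t)$. This excludes $y_t\le0$.

Suppose that $0<y_t\le0.01$ or $t=T$. Then only the $t$th pointer term is active, and $\varphi(y_t)=0$. If $\|x_t\|>2$, the radial $x$-component of $g_t$ is at least $U'+0.95\sigma_0'\ge0.95$, which is impossible. So the $x$-component is $x_t-\xi-\psi(y_t)\nabla a_t(x_t)$, without the last term if $t=T$. This gives $\|e\|\le0.01+0.05+0.08<1/4$, which proves the claim for $t=T$. For $t<T$, it gives $a_t(x_t)=1$, so (14) is below $-0.24$, a contradiction.

It remains to treat $t<T$ and $y_t>0.01$. Then (14) forces $a_t(x_t)\ge0.73$. Since $a\le1/2$ off the path, $\beta_{v_t}(x_t)\ge0.73$. The $x$-component of $g_t$ is
$$\varphi(y_t)\beta_{v_t}(x_t)e+(1-\varphi(y_t))(x_t-\xi)$$
plus a nonnegative multiple of $-\nabla\beta_{v_t}(x_t)$, which is itself a nonnegative multiple of $e$. Projecting on $e$ gives $0.73\|e\|\le0.06$. Thus $a_t(x_t)=1$, and (14) forces $y_t>3Y$. The claim follows, and induction with (13) gives c).

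If blocks $1,\dots,t$ are locked and $t<T$, then
$$\Phi_t=\tfrac12\|e\|^2+(h-\psi)(y_t)-1,\qquad g_t=\big(e,(h-\psi)'(y_t)\big).$$
If all blocks are locked, $\Phi_T=\frac12\|x_T-\xi\|^2+\text{const}$ and $g_T=x_T-\xi$. On $[3Y,\infty)$, $(h-\psi)'$ increases from $-1/4$, has one zero, which is simple, and grows linearly. Hence $h-\psi$ exceeds its minimum there by at most $C(h-\psi)'^2$. By the claim, all blocks of a minimizer $z^\star$ are locked. Therefore, $\Phi_t(z)-\Phi_t(z^\star)\le C\|g_t\|^2$ whenever blocks $1,\dots,t$ of $z$ are locked.

Let $\tau$ be the first index with $\|g_\tau\|>0.01$, or $T+1$ if there is none. Using (12) and (13) for $t\ge\tau$, we obtain
$$F-F^\star\le C\sum_t\theta^t\|g_t\|^2+C\sum_{t=\tau}^T\theta^t .$$
The last sum is empty or at most $10^4\theta^\tau\|g_\tau\|^2/(1-\theta)$. This proves d). ■

**3) Gadgets.** A gadget draws a uniform label $v\in[W]$, a set $J$ of $k$ *holders*, and shares $\xi_1,\dots,\xi_n$, with $\xi_i=0$ for $i\notin J$. The set $J$ is either $[k]$ or a uniform $k$-subset of $[n]$ independent of $v$. Let $G_i\sim\mathcal N(0,I_d/d)$ be independent, and let $\bar G$ be their mean over $J$.

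- *Sharing gadget* ($\kappa=\sqrt k$). For $i\in J$, $\xi_i=u_v+10\sqrt k(G_i-\bar G)$. A set of agents is *blind* if it contains at most $\lfloor k/2\rfloor$ holders.
- *Majority gadget* ($\kappa=1$) with a fixed set $D$ of decoys. For $i\in J$, $\xi_i=u_{w_i}+10G_i$, where $w_i=v$ if $i\notin D$, and $w_i$ is uniform and independent otherwise. A set is *blind* if it contains at most one member of $J\setminus D$.

The marginal law $\lambda_i$ of $\xi_i$ does not depend on $D$.

*Lemma 2:* Given $J$, a list of at most $m$ labels, computed from the shares of a fixed blind set and independent randomness, contains $v$ with probability at most $(e^{d/100}m/W)^{1/2}$.

*Proof:* Zero shares and decoys are independent of $v$ and of the other shares. The remaining shares are Gaussian given $v$. For $l\le k/2$ shares of the sharing gadget, the squared Mahalanobis norm of the mean is
$$\frac d{100k}\cdot\frac l{1-l/k}\le\frac d{100}.$$
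For one share of the majority gadget, it is $d/100$. So the likelihood ratio with respect to the centered Gaussian law $P_*$ has second moment at most $e^{d/100}$. Let $A_w$ be the event that $w$ is listed. Then $\sum_wP_*(A_w)\le m$, and the Cauchy–Schwarz inequality bounds the success probability by
$$\frac1W\sum_w\big(e^{d/100}P_*(A_w)\big)^{1/2}\le(e^{d/100}m/W)^{1/2}.\qquad■$$

### B. Proof of Theorem 1

**1) One step.** We show that at a step of level $j<j^*$, conditionally on the past,
$$\sum_i\pi_i\le m_j,\qquad\mathbb E\Big\|\sum_{i\text{ sends}}\frac{\delta_i}{\pi_i}-\sum_i\delta_i\Big\|^2\le\Lambda^2m_j^{-2\gamma}\|x_t-x_{t'}\|^2.\tag{15}$$
For (5a) and (5b), Assumption 2 gives $\sum_ir_i\le m_j$, and $\pi_i\le r_i$. With $\tau=\Lambda m_j^{-1/q}\|x_t-x_{t'}\|$, we have $\|\delta_i\|\le\tau r_i^{1/q}$. Under (5a), the error is at most $\tau\sum_{r_i<1}r_i^{1/q}\le\tau m_j$. Under (5b), the estimate is unbiased, with variance at most $\tau^2\sum_{r_i<1}r_i^{2/q-1}\le\tau^2m_j$. Under (5c), the error is at most $\sum_i\|\delta_i\|$. Under (5d), the estimate is unbiased, with variance at most $(n/m_j)\sum_i\|\delta_i\|^2$. Each case gives (15).

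Under Assumption 2′, the same argument applies with $c_i$ replaced by $L_i$. The senders then depend only on the seed, so the algorithm is scheduled.

**2) One run of $N$ steps.** Round each packet to a fixed cubic lattice, with error at most $\epsilon'/(n(j^*+1))$. Unrolling (4b) shows that $g_t-\nabla f(x_t)$ is within $\epsilon'$ of $e_t=\sum_{j<j^*}e_{t,j}$. Here $e_{t,j}=0$ if the $j$th binary digit of $t$ is zero. Otherwise, it is the error in (15) at the step obtained from $t$ by clearing the digits below $j$.

Let $V=\sum_{t<N}\mathbb E\|x_{t+1}-x_t\|^2$. Each error of level $j$ is used for at most $2^j$ values of $t$. The intervals $[t',t)$ of level $j$ are disjoint and have length $2^j$. Thus, (15) and the Cauchy–Schwarz inequality give
$$\sum_{t<N}\mathbb E\|e_{t,j}\|^2\le\Lambda^24^jm_j^{-2\gamma}V=\Lambda^2(m_j/2^j)^2V .$$
By Minkowski's inequality,
$$\sum_{t<N}\mathbb E\|e_t\|^2\le\Lambda^2S^2V.\tag{16}$$
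For all four rules, $\|\mathbf L\|_1/n\le\Lambda$, so $f$ is $\Lambda$-smooth. Therefore,
$$f(x_{t+1})\le f(x_t)-\frac\alpha2\|\nabla f(x_t)\|^2-\Big(\frac1{2\alpha}-\frac\Lambda2\Big)\|x_{t+1}-x_t\|^2+\alpha(\|e_t\|^2+\epsilon'^2).$$
Summing and using (16), we get
$$\frac\alpha2\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2+\Lambda SV\le f(x_0)-f^\star+N\alpha\epsilon'^2.\tag{17}$$
The randomized rules output $\hat x=x_t$ for a uniform $t<N$. This gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\big(\Lambda S(f(x_0)-f^\star)/N+\epsilon'^2\big).\tag{18}$$
For the deterministic rules, adding the error bounds from (15) gives a number $\bar e_t\ge\|e_t\|$ known to all agents, and (16) holds for $\bar e_t$ as well. These rules output the $x_t$ that minimizes $\|g_t\|+\bar e_t$. Since $\sum_t\|g_t\|^2=V/\alpha^2$, (17) again gives (18). By (15), a run uses at most $n+NS$ packets in expectation.

**3) The two tasks.** For Task S, take $N=\lceil C\Lambda SK_0\rceil$ and $\epsilon'=c\epsilon$. For Task P, take the same $N$ and $\epsilon'^2=c\nu\epsilon$. Then Assumption 3 and (18) give
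$$\mathbb E[f(\hat x)-f^\star]\le(f(x_0)-f^\star)/2+\epsilon/100,$$
and we perform $\lceil\log_2(100\Delta/\epsilon)\rceil$ runs, each starting from the previous output. In both tasks, the deterministic rules succeed, and the randomized rules succeed with probability at least $0.9$ by Markov's inequality. Since $n\le\Lambda K_0$ by (2), the total count is at most $C\Lambda S^2K$.

**4) Finite packets.** A run has expected path length at most $\sqrt{NV}$. Let $R$ be ten times the sum over all runs of the resulting bounds from (17). The total path length is at most $R$ with probability at least $0.9$, and surely for the deterministic rules. In that case, the sum of the packets of any step has norm at most $n\Lambda R+\sqrt{2\Lambda\Delta}+\epsilon'$. By (2), this is at most $(p\Gamma)^C$ lattice units.

Only these sums are used. The agents can therefore send each coordinate modulo an integer larger than twice this bound, using $Cp\log(p\Gamma)$ bits per packet. The success probability remains above $2/3$. The bound on the number of packets holds along every trajectory, so it is unaffected.

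Relaying by the hub at most doubles the count, and the number of slots is below $2^B$. Under (5c), the sums can instead be collected and distributed along a spanning tree of any connected graph, with at most $2n$ events per exchange. Finally, (3) gives (6) with $q=1/2$ in (5a) and $q=2/3$ in (5b), and gives (7) with (5c) and (5d). ■

### C. Proof of Theorem 2

**1) Parameters and scaling.** Let $k^*$ attain the maximum $[\mathbf L]_q$ in the bound to be proved, and let $k=\lfloor k^*/3\rfloor\ge2$. We use the following gadgets and phase lengths $s$.

| Bound | Gadget | $J$ | $s$ |
|---|---|---|---|
| $N^{\rm e}_{\rm ran}$ | sharing | $[k]$ | $\lfloor k/2\rfloor$ |
| $N^{\rm s}_{\rm ran}$ | sharing | uniform | $\lceil n/100\rceil$ |
| $N^{\rm s}_{\rm det}$ | majority, no decoys | uniform | $\lceil n/100\rceil$ |
| $N^{\rm e}_{\rm det}$ | majority, at most $3s$ decoys | $[k]$ | $\lfloor k/300\rfloor$ |

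If $k<10^6$, a deterministic row is replaced by the corresponding randomized row, which loses only a constant factor. With $C_1\ge1$ the constant of Lemma 1a), set
$$f_i(x)=\frac{L_{k^*}r^2}{C_1\kappa}F_i(x/r),\qquad f(x)=L_0r^2F(x/r),\qquad L_0=\frac{kL_{k^*}}{C_1\kappa n}.$$
If $p$ exceeds the dimension of $z$, add half the squared norm of the remaining coordinates to the table-independent part of $F$. Lemma 1 remains valid.

For regular tables, each $f_i$ is $L_{k^*}$-smooth, and at most $3k\le k^*$ local gradients differ between any two points. So Assumption 2 holds. When $J=[k]$, the tables constructed below give zero cost to all agents $i>k$, so Assumption 2′ holds.

In every row, $sL_0K$ has the order of the claimed bound. In particular, $L_0\ge cL_6/n^2$, so (2) makes $L_0K_0$ as large a constant as needed.

For Task S, take $\theta=1$, $r=100\epsilon/L_0$, and $T=\lfloor cL_0K\rfloor$. By Lemma 1b) and c), the initial gap is at most $\Delta$, and a correct output determines $v_T$.

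For Task P, take $T_0=cL_0/\nu\ge2$, $\theta=1-1/T_0$, $r^2=\Delta/(CL_0T_0)$, and $T=\lfloor T_0\log_4\sqrt{\Delta/\epsilon}\rfloor$. Lemma 1b) and d) give the gap bound and Assumption 3. By (2), $T_0\le c\sqrt{\Delta/\epsilon}$. Since $F$ is $C$-smooth, for small $c$ a correct output satisfies
$$\|\nabla F\|^2\le C(F-F^\star)\le CT_0\epsilon/\Delta\le10^{-4}\sqrt{\epsilon/\Delta}\le10^{-4}\theta^T .$$
It again determines $v_T$.

In both tasks, $T\asymp L_0K$. It therefore suffices to prove that $csT$ events are needed on regular tables.

**2) Random tables.** Let $\rho=W^{-2/3}$. A *background entry* of agent $i$ is blank with probability $1-\rho$ and is drawn from $\lambda_i$ otherwise. Denote its law by $\mu_i$, so that $\lambda_i\le\mu_i/\rho$.

For $0\le t\le T$, define a law $P_t$ as follows. For $j=0,\dots,t-1$, draw a gadget independently, place its shares at node $(j,v_j)$, and call its label $v_{j+1}$. All other entries are independent background entries. The decoy set may depend on $j$. Let $Z_t$ denote the outcomes $(v,J,\xi_1,\dots,\xi_n)$ of these $t$ gadgets. Given $Z_t$, the tables are independent under $P_t$, and we write $\mathsf m_i$ for the law of $X_i$.

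The hard distribution is $P_T$. A vector with law $\mathcal N(0,I_d/d)$ has norm above 2 with probability at most $e^{-d/2}$. The sharing gadget has mean share exactly $u_v$. For the majority gadget, the deviation is at most $2|D|/k+20/\sqrt k\le0.04$, except with probability $e^{-d/2}$. A union bound gives
$$P_T(\text{not regular})\le\delta_0:=Tn^2W^{-1/3}+TW(n+1)e^{-d/2}.\tag{19}$$

**3) Plans, phases, and lists.** Fix the seed and let every agent observe all events. Extend the algorithm to inadmissible costs and histories arbitrarily. Before each event, the *plan* of an agent is the slot and packet of its next broadcast if no other event intervenes, or "never." It is a function of the agent's table and the earlier events, and has at most $2^b$ values, where $b=2B+2$.

The next event is the earliest plan. If all plans are "never," we record a null event. For a scheduled algorithm, we set the plans of all agents except the designated sender to "never." This does not change the execution on admissible instances.

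Divide the events into $T$ consecutive phases. Phase $t+1$ ends with its $s$th event. For the sharing gadget, it ends earlier as soon as $\lfloor k/2\rfloor$ distinct holders of node $(t,v_t)$ have sent in this phase. Let $I$ be the set of senders of all events of the phase except the last. Call the phase *blind* if $I\cup\{i\}$ is blind for every agent $i$. With the sharing gadget, every phase is blind.

Let $R_t$ be the record of all agents' plans during the first $t$ phases. Given $Z_t$, each value of $R_t$ corresponds to a product set $A_1\times\dots\times A_n$ of tables. Here $A_i$ consists of the tables that produce the recorded plans of agent $i$ along the recorded events. Note that $A_i$ does not depend on the last event.

Let $\eta=W^{-1/20}$. For $t<T$, the *list* $E_i^t$ consists of those $w$ for which the law of $X_i(t,w)$ under $\mathsf m_i(\cdot\mid A_i)$ has relative entropy greater than $\rho\eta^2/2$ with respect to $\mu_i$. Set $E_i^t=[W]$ if $\mathsf m_i(A_i)=0$.

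The entries are independent under $\mathsf m_i$, so these relative entropies sum to at most $\ln(1/\mathsf m_i(A_i))$. There are at most $2^{3bsT}$ possible sequences of events and plans of agent $i$, and each occurs with conditional probability at most the corresponding $\mathsf m_i(A_i)$. Thus $\mathsf m_i(A_i)<\eta2^{-3bsT}$ has probability at most $\eta$, and
$$P_t(|E_i^t|>m)\le\eta,\qquad m:=\frac{2(3bsT+\ln(1/\eta))}{\rho\eta^2}.\tag{20}$$

For $t=T$, consider the output that agent 1 would give if the last event of phase $T$ and all later events were null. Let $E_1^T$ consist of the label decoded from this output as in Lemma 1c), if there is one, and let the other lists be empty.

Let $\mathcal U_t$ be the event that $v_t$ belongs to no list $E_i^t$. Then $P_0(\mathcal U_0)=1$. If the tables are regular, the output is correct, and $\mathcal U_T$ holds, then the last event of phase $T$ is not null. In that case, all events of the $T$ phases are actual broadcasts.

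**4) Advancing by one phase.** Define an auxiliary law $Q_t$. Draw $(Z_t,R_t)$ from $P_t$ and, independently, a gadget $(v_{t+1},J,\xi)$. Then draw the tables independently, with $X_i$ from
$$\mathsf m_i(\cdot\mid A_i,\ X_i(t,v_t)=\xi_i),$$
and run phase $t+1$ after the events in $R_t$. Let $\ell_i$ be the density, with respect to $\mu_i$, of $X_i(t,v_t)$ under $\mathsf m_i(\cdot\mid A_i)$. If $\ell_i(\xi_i)=0$, draw $X_i$ instead from $\mathsf m_i(\cdot\mid A_i)$ and overwrite this entry by $\xi_i$.

*Lemma 3:* For $t<T$ and every event $\mathcal E$,
$$P_{t+1}(\mathcal E\cap\mathcal U_{t+1})\ge Q_t(\mathcal E\cap\mathcal U_t\cap\{\text{phase }t+1\text{ is blind}\})-\delta,\tag{21}$$
where $\delta=2n\eta+n^22^n(e^{d/100}m/W)^{1/2}$.

*Proof:* By Bayes' rule, $\mathsf m_i(A_i\mid X_i(t,v_t)=\xi_i)=\mathsf m_i(A_i)\ell_i(\xi_i)$. Hence $P_{t+1}$ has density $\prod_i\ell_i(\xi_i)$ with respect to $Q_t$. On $\mathcal U_t$, the inequalities $\lambda_i\le\mu_i/\rho$ and $x\ln x-x+1\ge(1-x)_+^2/2$ give
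$$\int(1-\ell_i)_+\,d\lambda_i\le\Big(\frac1\rho\int(1-\ell_i)_+^2\,d\mu_i\Big)^{1/2}\le\eta .$$
Since $\prod_i\ell_i\ge1-\sum_i(1-\ell_i)_+$, every event $\mathcal E'$ satisfies
$$P_{t+1}(\mathcal E')\ge Q_t(\mathcal E'\cap\mathcal U_t)-n\eta.\tag{22}$$

Now fix an agent $i$, a set $I$, and a length $l\le s\le n$. Run $l-1$ events after $R_t$ using only the plans of the agents in $I$, and compute the list $E_i^{t+1}$ as if the phase had length $l$. This simulated list is a function of $Z_t$, $R_t$, and the tables of $I\cup\{i\}$. It equals the actual list whenever the phase has length $l$ and sender set $I$, because deleting plans that were not executed changes no event. This step accounts for all information conveyed by silence.

Under $Q_t$, the simulated list depends on the gadget only through the shares of $I\cup\{i\}$. Condition on $J$, apply Lemma 2, and sum over the at most $n^22^n$ triples $(i,I,l)$ for which $I\cup\{i\}$ is blind. It follows that the phase is blind and $v_{t+1}$ lies in a list of size at most $m$ with $Q_t$-probability at most $n^22^n(e^{d/100}m/W)^{1/2}$.

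Apply (22) to the event that $\mathcal E$ holds and $v_{t+1}$ lies in no list of size at most $m$. Then use (20) under $P_{t+1}$ to discard longer lists, at a cost of $n\eta$. This gives (21). ■

Since $e^{d/100}\le W^{0.08}$ and $0.08+2/3+1/10<0.9$, we have $\delta\le Cn^22^n(bnT+d)^{1/2}W^{-1/20}$. Taking $d=\lceil C(nT+\log B)\rceil$, which (8) permits, ensures
$$T\delta+\delta_0<2^{-(n+1)T}/200.\tag{23}$$

**5) Randomized event-triggered algorithms.** Every phase is blind and has length $s$. By (21), $P_T(\mathcal U_T)\ge1-T\delta$ for every seed. Average over the seed, and use (19), (23), and the failure bound $1/3$. With probability at least $1/2$, the tables are regular and at least $sT$ broadcasts occur. Some regular instance therefore needs $sT/2$ events in expectation.

**6) Randomized scheduled algorithms.** Work under $Q_t$, given $(Z_t,R_t)$, and reveal an agent's table when it is first designated in phase $t+1$. The next designated agent is determined by what has been revealed. The shares are exchangeable, and each table depends on the gadget only through its own share. So the unrevealed holders form a uniform subset of the unrevealed agents.

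Among the first $s-1\le n/100$ designations, each new agent is thus a holder with conditional probability at most $k/(0.99n)$. The expected number of holders among them is at most $k/99$. Since $\lfloor k/2\rfloor\ge k/3$, the phase is shorter than $s$ with conditional probability at most $1/33$.

Let $\mathcal F_j$ be the event that phase $j$ has length $s$. For $t\ge j$, it is determined by $(Z_t,R_t)$, which has the same law under $P_t$ and $Q_t$. Iterate (21), with $\mathcal E$ the sure event for $t<j-1$ and $\mathcal E=\mathcal F_j$ for $t\ge j-1$. This gives
$$P_T(\mathcal F_j)\ge32/33-T\delta>0.96 .$$
By Markov's inequality, at least $T/2$ phases have length $s$ with probability at least $0.92$. Also, $P_T(\mathcal U_T)\ge1-T\delta$. As in part 5), with probability at least $1/2$ the tables are regular and at least $sT/2$ broadcasts occur.

**7) Deterministic algorithms.** We show in both cases that
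$$Q_t(\mathcal U_t\cap\{\text{phase }t+1\text{ is blind}\})\ge2^{-n-1}P_t(\mathcal U_t).\tag{24}$$
For a scheduled algorithm, the revealing argument of part 6) and $k\le n/3$ show that the first $s-1$ designations avoid all holders with conditional probability at least $2^{-n}$. This gives (24).

For an event-triggered algorithm, we choose the decoy set of node $(t,v_t)$, those of the earlier nodes being already fixed. Given $(Z_t,R_t)$, draw two independent collections of tables as in $Q_t$: the collection $X$ with all holders as decoys, and $X'$ with no decoys. The tables $X_i$ are conditionally independent, and $X_i'$ has the same conditional law as $X_i$.

Let $I_1$ be the set of senders in phase $t+1$ on input $X$. Let $I_2$ be the set of agents $i$ that send in this phase when $X_i$ alone is replaced by $X_i'$. Such a replacement preserves the law of $X$, so $\mathbb E|I_2|=\mathbb E|I_1|\le s$. Hence $|I_1\cup I_2|\le3s$ with conditional probability at least $1/2$.

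If $i\notin I_1\cup I_2$, the runs before and after the replacement both coincide with the run in which agent $i$ is deleted. So along the run on $X$, no plan produced by $X_i'$ would be executed. Replacing all these tables simultaneously therefore leaves the $s$ events unchanged.

Among the at most $2^n$ possibilities, choose $D$ with $|D|\le3s$ such that $\mathcal U_t\cap\{I_1\cup I_2=D\}$ has probability at least $2^{-n-1}P_t(\mathcal U_t)$. For this fixed $D$, the collection that uses $X$ on $D$ and $X'$ elsewhere has exactly the law $Q_t$ with decoy set $D$. On the chosen event, all its senders lie in $D$, so the phase is blind. This proves (24).

By (21), (23), and (24),
$$P_T(\mathcal U_T)\ge2^{-(n+1)T}-T\delta>\delta_0 .$$
By (19), some regular instance satisfies $\mathcal U_T$. A deterministic algorithm is correct on it, and hence makes at least $sT$ broadcasts. Together with part 1), parts 5)–7) prove (9) and (10). ■

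## References

[1] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decis. Control*, 2002, pp. 2011–2016.

[2] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, pp. 254–264, 2015.

[3] J. George and P. Gurram, "Distributed stochastic gradient descent with event-triggered communication," in *Proc. AAAI Conf. Artif. Intell.*, 2020, pp. 7169–7178.

[4] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," 2026, arXiv:2602.19116.

[5] L. Xu, X. Yi, Y. Shi, K. H. Johansson, T. Chai, and T. Yang, "Distributed nonconvex optimization with event-triggered communication," *IEEE Trans. Autom. Control*, vol. 69, no. 4, 2024, doi: 10.1109/TAC.2023.3339439.

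[6] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Analysis of time- versus event-triggered consensus for a single-integrator multi-agent system," in *Proc. IEEE Conf. Decis. Control*, 2022.

[7] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

[8] P. Richtárik, I. Sokolov, I. Fatkhullin, E. Gasanov, Z. Li, and E. Gorbunov, "3PC: Three point compressors for communication-efficient distributed training and a better theory for lazy aggregation," in *Proc. Int. Conf. Mach. Learn.*, 2022.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. Adv. Neural Inf. Process. Syst.*, 2015.

[10] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, vol. 67, no. 22, 2019.

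[11] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *Proc. Adv. Neural Inf. Process. Syst.*, 2018.

[12] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," 2026, arXiv:2609.00045.

[13] A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik, "Sharper rates and flexible framework for nonconvex SGD with client and data sampling," *Trans. Mach. Learn. Res.*, 2023.

[14] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[15] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[16] R. A. DeVore, "Nonlinear approximation," *Acta Numer.*, vol. 7, pp. 51–150, 1998.

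[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[18] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak–Łojasiewicz functions," in *Proc. Conf. Learn. Theory*, 2023.

[19] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, vol. 22, no. 1, pp. 211–219, 1993.

[20] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proc. ACM Symp. Theory Comput.*, 2019.

[21] X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, "Dynamic event-triggered and self-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 64, no. 8, pp. 3300–3307, 2019.
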